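\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\mix}{\mathrm{mix}}
\newenvironment{proofof}[1]
{\par\medskip\noindent\quad{\it Proof of #1:}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Elementary proof of the single-shot bounds for quantum wiretap channel
with non-uniform random number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite-dimensional classical-quantum wiretap channel whose sender has only a
non-uniform random number, Hayashi showed that one code satisfies three R\'{e}nyi-type
bounds: on the decoding error probability, on the leaked mutual information, and on the
$L_1$ distinguishability. We give a short proof of this theorem that uses only textbook
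facts on matrices. The mutual information is bounded by integrating one gradient along two
paths, and the $L_1$ distinguishability by an explicit splitting of the output states.
The proof removes the spectral prefactors of the original statement and increases none of
its constants. It also yields Hayashi's single-shot bound for equivocation.
\end{abstract}

\section{Introduction}
In the wiretap channel model \cite{Wyner,Deve}, Alice sends a message to Bob and hides it
from Eve by choosing her channel input with the help of an auxiliary random number.
Hayashi \cite{H} studied the case when Bob and Eve receive quantum states and this random
number is not uniform. His main theorem \cite[Theorem 1]{H} gives a code together with
single-shot bounds on Bob's error probability and on two measures of Eve's information.
The secrecy bounds depend on the random number only through its R\'{e}nyi entropy.

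The proof in \cite{H} draws on three separate developments. The error probability is taken
from \cite{H-expo}, which rests on the Hayashi--Nagaoka inequality \cite{HN} and the quantum
Chernoff bound \cite{Aud}. The mutual information is treated by pinching and the information
processing inequality for R\'{e}nyi divergence. The $L_1$ distinguishability is reduced, by
a second protocol with random permutations, to a privacy amplification theorem in \cite{H-cq}.

Each part has since been revisited. Cheng \cite{Cheng} simplified the analysis of the
decoder. Cheng, Gao, Hirche, Huang, and Liu \cite{CGHHL} removed the pinching from the
mutual information bound by a logarithmic trace inequality, whose constant was then
optimized by Gour \cite{Gour}. These proofs depend on the operator layer cake theorem
\cite{CL}. Dimension-free bounds in the trace norm have been obtained by complex
interpolation \cite{CG}, by measured smooth entropies \cite{RT,RC}, and by a reduction to
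binary hypothesis testing \cite{Wilde}. These works obtain sharper estimates than \cite{H},
and they develop additional theory to do so.

In this paper, we show that Hayashi's theorem needs none of this theory. As in \cite{H},
the quantum systems are finite-dimensional. The difficulty in both secrecy bounds is that an
output state does not commute with the reference state. We avoid it by comparing the
reference state with one \emph{number} at a time, namely, a level in the spectrum of the
weighted output state. This gives two matrix inequalities with proofs of a few lines
(Lemmas \ref{l-log} and \ref{l-split}), after which the random coding argument runs as in the
classical case. For the decoder, we follow \cite{Cheng} and include a short proof of the
inequality behind it. Our contribution is the proof, and we do not claim to improve the best
known bounds.

The remaining sections are arranged in the following way. Section \ref{s2} fixes the
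notation and proves three matrix inequalities. Section \ref{s3} applies two of them to
channel resolvability with a non-uniform random number. Section \ref{s4} constructs the
code, derives the main theorem (Theorem \ref{t1}), and compares the proof with earlier ones.
Section \ref{s5} derives the single-shot bound for equivocation.

\section{Information quantities and matrix inequalities}\label{s2}
\subsection{Notations}
All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are
natural. For a Hermitian matrix $A$ and a real number $t$, we write $\{A>t\}$ and $\{A<t\}$
for the corresponding spectral projections, and $A_+$ for the positive part. The operator
norm, the trace norm, and the Hilbert--Schmidt norm are $\|\cdot\|$, $\|\cdot\|_1$, and
$\|\cdot\|_2$. Besides the spectral theorem, we use only the following standard facts; see,
e.g., \cite{Bhatia,Carlen}.
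\begin{itemize}
\item[(F1)] The function $\log x$ on $(0,\infty)$ and the functions $x^s$ on $[0,\infty)$,
$0<s<1$, are operator monotone and operator concave.
\item[(F2)] $\frac{d}{dt}\Tr g(Y_t)=\Tr \dot{Y}_t\, g'(Y_t)$ for a smooth function $g$ on
$(0,\infty)$ and a smooth path of matrices $Y_t>0$.
\item[(F3)] $\|YZ\|_1\le\|Y\|_2\|Z\|_2$ for any square matrices $Y$ and $Z$.
\item[(F4)] $D(\tau\|\rho):=\Tr\tau(\log\tau-\log\rho)\ge0$ for any states $\tau$ and $\rho$.
\end{itemize}

\subsection{Classical-quantum channel}\label{s2b}
Let $W:x\mapsto W_x$ be a channel from ${\cal X}$ to a quantum system ${\cal H}_E$. Let
$P_X$ be a distribution on ${\cal X}$, and $P_L$ a distribution on $\{1,\ldots,\sL\}$. We put
$W\circ P_X:=\sum_xP_X(x)W_x$ and $R_s:=\sum_xP_X(x)W_x^{1+s}$.
We discard the letters with $P_X(x)=0$ and restrict the output system to the support of
$W\circ P_X$. Then $W\circ P_X$ and $R_s$ are positive definite. The quantities of \cite{H}
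are
\begin{align*}
H_{1+s}(P_L)&:=-\frac1s\log\sum_lP_L(l)^{1+s},\\
I_s(X;E|W\times P_X)&:=\frac1s\log\Tr R_s\,(W\circ P_X)^{-s},\\
I^{\rm G}_s(X;E|W\times P_X)&:=\frac{1+s}{s}\log\Tr R_s^{\frac1{1+s}}.
\end{align*}
We use $I_s$ for $s\in[-1,1]$ and the other two for $s\in[0,1]$. The values at $s=0$ and
$s=-1$ are defined by continuity.

\subsection{Three matrix inequalities}
Each of the following lemmas serves one of the three bounds.

\begin{lem}\label{l-log}
For $A\ge0$, $B>0$, and $0<s\le1$,
\begin{align}
\Tr A\bigl(\log(B+A)-\log B\bigr)\le\frac1s\Tr A^{1+s}B^{-s}.\label{e-log}
\end{align}
\end{lem}

\begin{lem}\label{l-split}
For $A\ge0$, $\sigma>0$, and $0<s\le1$, there are matrices $G$ and $K$, not necessarily
Hermitian, such that $A=G+K$ and
\begin{align}
\|G\|_1^2\le(\Tr A)\Tr A^{1+s}\sigma^{-s},\qquad
\|\sigma^{-1/2}K\|_2^2\le\Tr A^{1+s}\sigma^{-s}.\label{e-split}
\end{align}
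\end{lem}

\begin{lem}\label{l-dec}
For $A,B\ge0$, put $T:=A+B$ and ${\cal D}:=T^{-1/2}AT^{-1/2}$, where the inverse is taken
on the support of $T$. Then, for $0<s<1$,
\begin{align}
\Tr A(I-{\cal D})\le\Tr A^{1-s}B^s.\label{e-dec}
\end{align}
\end{lem}

\begin{proofof}{Lemma \ref{l-log}}
For $Y\ge0$, put
\begin{align*}
f(Y):=\log(B+Y)-\log B,\qquad
F(Y):=\Tr\bigl[(B+Y)\log(B+Y)-Y-Y\log B\bigr].
\end{align*}
By (F2), $\frac{d}{dt}F(Y_t)=\Tr\dot{Y}_tf(Y_t)$. We compute $F(A)-F(0)$ along two paths.

The first path is $Y_t=tA$, $0\le t\le1$. Operator concavity gives $f(tA)\ge tf(A)$. Hence,
\begin{align}
F(A)-F(0)=\int_0^1\Tr Af(tA)\,dt\ge\frac12\Tr Af(A).\label{e-p1}
\end{align}
The second path is $Y_t=\min(A,t)$, $0\le t\le\|A\|$, in which the eigenvalues of $A$ are
cut off at the level $t$. It is continuous and piecewise linear, with $\dot{Y}_t=\{A>t\}$.
Since $Y_t\le tI$, operator monotonicity gives $f(Y_t)\le f(tI)=\log(I+tB^{-1})$. Hence,
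\begin{align}
F(A)-F(0)&\le\int_0^{\|A\|}\Tr\{A>t\}\log(I+tB^{-1})\,dt\nonumber\\
&\le\frac{1+s}{2s}\int_0^{\|A\|}t^s\Tr\{A>t\}B^{-s}\,dt
=\frac1{2s}\Tr A^{1+s}B^{-s}.\label{e-p2}
\end{align}
Relations (\ref{e-p1}) and (\ref{e-p2}) imply (\ref{e-log}).

In (\ref{e-p2}), we used the scalar inequality $\log(1+x)\le\frac{1+s}{2s}x^s$ for $x\ge0$.
To check it, put $r:=\frac{2s}{1+s}\le1$ and $y:=x^r$. Since $(1+x)^r\le1+y$, we have
$r\log(1+x)\le\log(1+y)\le\min\{y,\sqrt y\}\le y^{(1+s)/2}=x^s$.
\end{proofof}

\begin{proofof}{Lemma \ref{l-split}}
Write $A=\sum_ia_i|u_i\rangle\langle u_i|$ with $a_i>0$ and orthonormal vectors $u_i$.
With $\Pi_i:=\{\sigma<a_i\}$, define
\begin{align*}
G:=\sum_ia_i\Pi_i|u_i\rangle\langle u_i|,\qquad
K:=\sum_ia_i(I-\Pi_i)|u_i\rangle\langle u_i|.
\end{align*}
Both $\Pi_i$ and $a_i\sigma^{-1}(I-\Pi_i)$ are at most $a_i^s\sigma^{-s}$, as is seen on each
eigenspace of $\sigma$. Therefore, by the triangle inequality and the Cauchy--Schwarz
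inequality,
\begin{align*}
\|G\|_1^2\le\Bigl(\sum_ia_i\|\Pi_iu_i\|\Bigr)^2
\le(\Tr A)\sum_ia_i\langle u_i|\Pi_i|u_i\rangle
\le(\Tr A)\Tr A^{1+s}\sigma^{-s}.
\end{align*}
Since the $u_i$ are orthonormal, we also have
\begin{align*}
\|\sigma^{-1/2}K\|_2^2=\sum_ia_i^2\langle u_i|\sigma^{-1}(I-\Pi_i)|u_i\rangle
\le\Tr A^{1+s}\sigma^{-s}.
\end{align*}
\end{proofof}

\begin{proofof}{Lemma \ref{l-dec}}
Put $P:=\{A-B>0\}$. Using $T^{1/2}{\cal D}T^{1/2}=A$ and $T^{1/2}PT^{1/2}\le T$, we expand
a square:
\begin{align}
0\le\|T^{1/4}({\cal D}-P)T^{1/4}\|_2^2
\le\Tr A{\cal D}-2\Tr AP+\Tr TP
=\Tr A{\cal D}-\Tr(A-B)_+.\label{e-sq}
\end{align}
Next, $C:=B+(A-B)_+$ satisfies $C\ge A$ and $C\ge B$. So, the operator monotonicity of $x^s$
and $x^{1-s}$ gives
\begin{align}
\Tr A-\Tr A^{1-s}B^s
\le\Tr A^{1-s}(C^s-B^s)
\le\Tr C^{1-s}(C^s-B^s)
\le\Tr(C-B)=\Tr(A-B)_+.\label{e-oz}
\end{align}
Relations (\ref{e-sq}) and (\ref{e-oz}) imply (\ref{e-dec}).
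\end{proofof}

\begin{rem}
The statement of Lemma \ref{l-log} follows from the stronger result
\cite[Theorem 1]{CGHHL}. To our knowledge, the proof by two paths is new.
The vectors $\Pi_iu_i$ in Lemma \ref{l-split} are those that Li \cite{Li} used to construct
a hypothesis test, and the comparison of the two spectra goes back to Nussbaum and
Szko{\l}a \cite{NS}. Here, we use these vectors to split the matrix $A$ itself.
Lemma \ref{l-dec} is known \cite{CG,Cheng}. The step (\ref{e-sq}) is a direct instance of the
variational formula for the R\'{e}nyi divergence of order 2 \cite{FL}, a quantity that Beigi and
Gohari \cite{BG} connected with decoding. The step (\ref{e-oz}) is Ozawa's proof, recorded in
\cite{JOPS}, of the inequality of Audenaert et al.\ \cite{Aud}.
\end{rem}

\section{Channel resolvability with non-uniform random number}\label{s3}
We fix $W$, $P_X$, and $P_L$ as in Subsection \ref{s2b} and write $\rho:=W\circ P_X$.
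Let $X_{l,m}$, $1\le l\le\sL$, $1\le m\le\sM$, be pairwise independent random variables, each
with distribution $P_X$. The symbol $\E$ denotes the expectation over them. We define
\begin{align*}
A_{l,m}:=P_L(l)W_{X_{l,m}},\qquad
S_m:=\sum_lA_{l,m},\qquad
\overline{S}:=\frac1\sM\sum_mS_m.
\end{align*}
Both estimates of this section are written in terms of the quantity
\begin{align*}
Q_s(\sigma):=\sum_l\E\Tr A_{l,m}^{1+s}\sigma^{-s}=e^{-sH_{1+s}(P_L)}\Tr R_s\sigma^{-s}.
\end{align*}
Substituting $\rho$ and the state $\sigma_s:=R_s^{1/(1+s)}/\Tr R_s^{1/(1+s)}$, we find
\begin{align}
Q_s(\rho)=e^{-sH_{1+s}(P_L)+sI_s(X;E|W\times P_X)},\qquad
Q_s(\sigma_s)=e^{-sH_{1+s}(P_L)+sI^{\rm G}_s(X;E|W\times P_X)}.\label{e-Q}
\end{align}

Since $S_m$ may be singular, we regularize the logarithm. For $\kappa>0$ and a state $\tau$,
put $D^{(\kappa)}(\tau\|\rho):=\Tr\tau(\log(\tau+\kappa\rho)-\log\rho)$.
The matrix $\tau+\kappa\rho$ dominates both $\kappa\rho$ and $\tau+\delta I$ for some
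$\delta>0$. Hence, (F1) yields
\begin{align}
D^{(\kappa)}(\tau\|\rho)\ge\max\{\log\kappa,\,D(\tau\|\rho)\}.\label{e-reg}
\end{align}

\begin{lem}\label{l-D}
For $0<s\le1$ and $\kappa>0$,
\begin{align}
\E D^{(\kappa)}(S_m\|\rho)\le\log(1+\kappa)+\frac{Q_s(\rho)}{s(1+\kappa)^s}.\label{e-Dk}
\end{align}
In particular, $\E D(S_m\|\rho)\le Q_s(\rho)/s$.
\end{lem}

\begin{lem}\label{l-d}
For $0<s\le1$ and any state $\sigma>0$,
\begin{align}
\E\frac1\sM\sum_m\|S_m-\overline{S}\|_1\le3\sqrt{Q_s(\sigma)}.\label{e-d}
\end{align}
\end{lem}

\begin{proofof}{Lemma \ref{l-D}}
Put $B:=(1+\kappa)\rho$. As in \cite{H}, we condition on one codeword. Pairwise independence
gives $\E[S_m+\kappa\rho\,|X_{l,m}]\le A_{l,m}+B$. So, (F1) implies
$\E[\log(S_m+\kappa\rho)|X_{l,m}]\le\log(A_{l,m}+B)$. Since $\sum_l\Tr A_{l,m}=1$,
\begin{align*}
\E D^{(\kappa)}(S_m\|\rho)
\le\log(1+\kappa)+\sum_l\E\Tr A_{l,m}\bigl(\log(A_{l,m}+B)-\log B\bigr).
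\end{align*}
Lemma \ref{l-log} now gives (\ref{e-Dk}). The second claim follows from (\ref{e-reg}) by
letting $\kappa\to0$.
\end{proofof}

\begin{proofof}{Lemma \ref{l-d}}
As in classical resolvability \cite{HV}, we bound one part by its mean and the other by its
variance. For each pair $(l,x)$, fix a splitting of $P_L(l)W_x$ as in Lemma \ref{l-split}.
This gives $A_{l,m}=G_{l,m}+K_{l,m}$. Let $G_m$ and $K_m$ be the sums over $l$, and let
$\overline{G}$ and $\overline{K}$ be their averages over $m$.

By (\ref{e-split}) and the Cauchy--Schwarz inequality,
\begin{align}
\E\frac1\sM\sum_m\|G_m-\overline{G}\|_1
\le2\,\E\|G_1\|_1
\le2\,\E\sum_l\sqrt{P_L(l)\Tr A_{l,1}^{1+s}\sigma^{-s}}
\le2\sqrt{Q_s(\sigma)}.\label{e-G}
\end{align}
For the other part, we pass to a weighted Hilbert--Schmidt norm, as in \cite{Ren}.
The norm $\|Y\|_\sigma:=\|\sigma^{-1/2}Y\|_2$ comes from an inner product, and
$\|Y\|_1\le\|Y\|_\sigma$ by (F3) because $\|\sigma^{1/2}\|_2=1$. The average $\overline{K}$
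minimizes $Y\mapsto\sum_m\|K_m-Y\|_\sigma^2$, and the variances of pairwise independent terms
add. Thus,
\begin{align}
\Bigl(\E\frac1\sM\sum_m\|K_m-\overline{K}\|_1\Bigr)^2
\le\E\frac1\sM\sum_m\|K_m-\overline{K}\|_\sigma^2
\le\E\|K_1-\E K_1\|_\sigma^2
\le\sum_l\E\|K_{l,1}\|_\sigma^2
\le Q_s(\sigma).\label{e-K}
\end{align}
Relations (\ref{e-G}) and (\ref{e-K}) and the triangle inequality imply (\ref{e-d}).
\end{proofof}

\section{Quantum wiretap channel}\label{s4}
\subsection{Single-shot bounds}\label{s4a}
Let $W_B:x\mapsto W_{B|x}$ and $W_E:x\mapsto W_{E|x}$ be the channels to Bob and to Eve.
A code $\Phi$ of size $|\Phi|=\sM$ consists of an encoder $\Gamma$, which assigns a
distribution $\Gamma_m$ on ${\cal X}$ to each message $m$, and a POVM
$\{{\cal D}_m\}_{m=1}^\sM$ on Bob's system. With Eve's states $S_m:=W_E\circ\Gamma_m$ and
their average $\overline{S}$, the three criteria of \cite{H} are
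\begin{align*}
\epsilon(W_B|\Phi)&:=\frac1\sM\sum_m\Tr(W_B\circ\Gamma_m)(I-{\cal D}_m),\\
I_{\mix}(M;E|W_E\circ\Gamma)&:=\frac1\sM\sum_mD(S_m\|\overline{S}),\\
d_{1,\mix}(M;E|W_E\circ\Gamma)&:=\frac1\sM\sum_m\|S_m-\overline{S}\|_1.
\end{align*}
We abbreviate them to $\epsilon$, $I_{\mix}$, and $d_{1,\mix}$.

We use the random encoder of \cite{H}. Draw the codewords $X_{l,m}$ as in Section \ref{s3}.
To send $m$, Alice generates $L$ with distribution $P_L$ and inputs $X_{L,m}$. Then Eve's
states are exactly the states $S_m$ of Section \ref{s3} for $W=W_E$ and $\rho=W_E\circ P_X$.
As in \cite{Cheng}, Bob uses the square root measurement
\begin{align*}
T:=\sum_{l,m}W_{B|X_{l,m}},\qquad
{\cal D}_{l,m}:=T^{-1/2}W_{B|X_{l,m}}T^{-1/2},\qquad
{\cal D}_m:=\sum_l{\cal D}_{l,m},
\end{align*}
where the projection onto the kernel of $T$ is added to ${\cal D}_1$.

First, we evaluate the error probability for $0<s<1$. By (F1),
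$\E[(T-W_{B|X_{l,m}})^s|X_{l,m}]\le(\sM\sL)^s(W_B\circ P_X)^s$.
Since ${\cal D}_m\ge{\cal D}_{l,m}$, Lemma \ref{l-dec} yields
\begin{align}
\E\,\epsilon
\le\sum_{l,m}\frac{P_L(l)}{\sM}\,\E\Tr W_{B|X_{l,m}}^{1-s}(T-W_{B|X_{l,m}})^s
\le(\sM\sL)^se^{-sI_{-s}(X;B|W_B\times P_X)}.\label{e-a1}
\end{align}
Next, (F4) gives
\begin{align}
I_{\mix}=\frac1\sM\sum_mD(S_m\|\rho)-D(\overline{S}\|\rho)
\le\frac1\sM\sum_mD(S_m\|\rho).\label{e-I}
\end{align}
So, Lemmas \ref{l-D} and \ref{l-d} imply, for $0<s\le1$,
\begin{align}
\E\,I_{\mix}\le\frac{Q_s(\rho)}{s},\qquad
\E\,d_{1,\mix}\le3\sqrt{Q_s(\sigma_s)}.\label{e-a2}
\end{align}

Finally, we select a code. By continuity, the bounds on $\E\,\epsilon$ and
$\E\,d_{1,\mix}$ hold for all $s\in[0,1]$. Let $\alpha$, $\beta$, and $\gamma$ be the minima
over $s$ of the three bounds in (\ref{e-a1}) and (\ref{e-a2}). They exist and are positive,
because the bounds are positive and continuous in $s$ and the second one diverges as $s\to0$.
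Then
\begin{align*}
\E\Bigl[\frac{\epsilon}{\alpha}+\frac{I_{\mix}}{\beta}+\frac{d_{1,\mix}}{\gamma}\Bigr]\le3.
\end{align*}
Hence, for some codebook, each of the three non-negative terms is at most $3$.
Substituting (\ref{e-Q}), we have proved the following theorem.

\begin{thm}\label{t1}
Let $W_B$ and $W_E$ be classical-quantum channels from a finite set ${\cal X}$ to
finite-dimensional systems, and let $P_L$ be a distribution on $\{1,\ldots,\sL\}$.
For every positive integer $\sM$ and every distribution $P_X$ on ${\cal X}$, there is a code
$\Phi$ of size $\sM$ whose encoder $\Gamma$ uses no randomness other than one sample of
$P_L$, and which satisfies
\begin{align}
\epsilon(W_B|\Phi)
&\le3\min_{0\le s\le1}(\sM\sL)^se^{-sI_{-s}(X;B|W_B\times P_X)},\label{e-t1}\\
I_{\mix}(M;E|W_E\circ\Gamma)
&\le3\min_{0<s\le1}\frac{e^{-sH_{1+s}(P_L)+sI_s(X;E|W_E\times P_X)}}{s},\label{e-t2}\\
d_{1,\mix}(M;E|W_E\circ\Gamma)
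&\le9\min_{0\le s\le1}
e^{-\frac s2H_{1+s}(P_L)+\frac s2I^{\rm G}_s(X;E|W_E\times P_X)}.\label{e-t3}
\end{align}
\end{thm}

\subsection{Comparison}
We first compare the statements. In \cite[Theorem 1]{H}, the factors $3$, $3$, and $9$ of
(\ref{e-t1})--(\ref{e-t3}) are replaced by $12$, $3v^s$, and $3\mu_s$, placed inside the
minima. Here, $v\ge1$ is the number of distinct eigenvalues of $W_E\circ P_X$, and
\begin{align*}
\mu_s=\min\bigl\{4+\sqrt{v_s},\ (4+\sqrt{\lceil\lambda_s\rceil})e^{s/2}\bigr\}\ge4,
\end{align*}
where $v_s$ is the number of distinct eigenvalues of $R_s$ and $\lambda_s$ is the logarithm of
the ratio of its largest to its smallest eigenvalue. Therefore, Theorem \ref{t1} implies
\cite[Theorem 1]{H} for all values of the parameters.

We next compare the proofs. For the mutual information, the shortest earlier argument
without pinching that we know is \cite[Theorem 1 and Proposition 3.1]{CGHHL}. It has the same
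conditioning step as Lemma \ref{l-D}. It then writes $\log(A+B)-\log B$ as an integral of the
projections $\{A-tB>0\}$ by the operator layer cake theorem, turns this into a resolvent
integral by an operator change-of-variables theorem, and applies the Araki--Lieb--Thirring
inequality. The closely related integral formula of Frenkel now has a short proof \cite{YG},
but on that route one must still compare an integral over $A-tB$ with a R\'{e}nyi quantity.
Our second path involves only the projections $\{A>t\}$ of the single matrix $A$, so the
spectral theorem evaluates the integral at once. The only operator inequalities used are the
monotonicity and concavity of the logarithm, which the conditioning step needs in any case.

For the $L_1$ distinguishability, the method of \cite{CG} interpolates between
operator-valued $L_1$ and $L_2$ spaces. The papers \cite{RT,RC} avoid complex interpolation
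by optimizing over decompositions into an $L_1$ part and an $L_2$ part, and they analyze the
optimum by duality. The paper \cite{Wilde}, which allows non-uniform weights, converts Eve's
measurement into binary tests. In each case, a further comparison of divergences is needed to
reach $I_s^{\rm G}$. Lemma \ref{l-split} instead writes down one decomposition. Because its
parts need not be Hermitian, both are bounded directly by $\Tr A^{1+s}\sigma^{-s}$, the
quantity that appears in the theorem.

These earlier methods give more than ours in other respects. They reach sandwiched or smaller
divergences, and \cite{CG} obtains, for uniform $P_L$, the coefficient $\frac{s}{1+s}$ in place
of $\frac s2$ in the exponent. We do not reprove these refinements.

\section{Equivocation}\label{s5}
When $H_{1+s}(P_L)$ is smaller than $I_s(X;E|W_E\times P_X)$, the bound (\ref{e-t2}) grows
exponentially with the difference. For this case, \cite[Theorem 2]{H} gives a bound that grows
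linearly, from which the achievability of the equivocation rate is derived there. We obtain
this bound from (\ref{e-Dk}) by taking a large $\kappa$.

We use the random code of Subsection \ref{s4a}. Let $s\in(0,1]$ minimize
$\frac1s(\log4+[\log Q_s(\rho)]_+)$, which is continuous and diverges as $s\to0$. Put
\begin{align*}
\kappa:=\max\{1,Q_s(\rho)\}^{1/s},\qquad
J:=\frac1\sM\sum_mD^{(\kappa)}(S_m\|\rho)-\log\kappa.
\end{align*}
By (\ref{e-reg}) and (\ref{e-I}), we have $J\ge0$ and $I_{\mix}\le\log\kappa+J$.
With $u:=(1+1/\kappa)^s\in[1,2]$, Relation (\ref{e-Dk}) and $Q_s(\rho)\le\kappa^s$ give
\begin{align*}
s\,\E J\le\log u+\frac1u\le\log2+\frac12<\frac78\log4,
\end{align*}
because $\log u+1/u$ is increasing for $u\ge1$ and $\log2>2/3$. Hence,
$\E\bigl[\frac{\epsilon}{8\alpha}+\frac{sJ}{\log4}\bigr]<1$, and some codebook satisfies both
$\epsilon\le8\alpha$ and $J\le\frac1s\log4$. This proves the following theorem, which is
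\cite[Theorem 2]{H} without its additive term $\log v$.

\begin{thm}\label{t2}
Under the assumptions of Theorem \ref{t1}, there is a code $\Phi$ of size $\sM$ whose encoder
$\Gamma$ uses only one sample of $P_L$, and which satisfies
\begin{align*}
\epsilon(W_B|\Phi)
&\le8\min_{0\le s\le1}(\sM\sL)^se^{-sI_{-s}(X;B|W_B\times P_X)},\\
I_{\mix}(M;E|W_E\circ\Gamma)
&\le\min_{0<s\le1}\frac1s
\Bigl(\log4+\bigl[sI_s(X;E|W_E\times P_X)-sH_{1+s}(P_L)\bigr]_+\Bigr).
\end{align*}
\end{thm}

\section{Conclusion}
For finite-dimensional classical-quantum wiretap channels, we have derived the two single-shot
coding theorems of \cite{H} from the facts (F1)--(F4), without their spectral factors. The
codewords need only be pairwise independent. Table \ref{tab} lists the tools behind each bound
of the main theorem. We have not revisited the asymptotic analysis or the linear code
constructions of \cite{H}.

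\begin{table}[htb]
\caption{Tools used for the three bounds}\label{tab}
\begin{center}
\begin{tabular}{|l|p{4.3cm}|p{5.3cm}|p{4cm}|}
\hline
& Original proof \cite{H} & Later methods & This paper\\ \hline
$\epsilon$
& Hayashi--Nagaoka inequality, Chernoff bound
& square root measurement, Chernoff bound \cite{Cheng}
& same as \cite{Cheng}, proved in (\ref{e-sq}) and (\ref{e-oz})\\ \hline
$I_{\mix}$
& pinching, information processing inequality
& operator layer cake, operator change of variables, Araki--Lieb--Thirring \cite{CGHHL}
& two paths, (\ref{e-p1}) and (\ref{e-p2})\\ \hline
$d_{1,\mix}$
& random permutations, privacy amplification theorem \cite{H-cq}
& interpolation \cite{CG}, measured smoothing \cite{RT,RC}, or binary testing \cite{Wilde}
& explicit splitting, Lemma \ref{l-split}\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
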